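\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\val}{val}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{On approximation schemes for constrained clustering of images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
Coresets reduce the number of points in weight-constrained clustering, but they leave a hard optimization problem in the $k$ sites. We show that images admit an approximation scheme whose running time is near-linear in $k$. Let the dimension $d\ge2$ be fixed, let the data have bounded contrast at a resolution with $\Theta(k)$ cells, and let the clusters carry ellipsoidal norms of bounded anisotropy. Then a deterministic algorithm finds sites and a clustering which meet arbitrary prescribed cluster weights exactly and are optimal up to a factor $1+\epsilon$. For fixed $\epsilon$ it uses $\Oh(n+k\log^4k)$ operations on $n$ points. For $d\ge3$ and bounded anisotropy, the method gives an additive guarantee for arbitrary data. Unless $\mathrm P=\mathrm{NP}$, there is no fully polynomial scheme already in the plane, and no constant factor is achievable there if the bound on either contrast or anisotropy is dropped.
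\end{abstract}

\section{Introduction}

Clusterings with prescribed cluster weights are used for designing electoral districts \cite{BGK}, for stippling images \cite{BSD}, and for representing and generating polycrystals \cite{ABGLP,AFGK,BKRS}. In the last two applications the data is an image, and the number $k$ of clusters may be in the thousands.

Fiedler, Gritzmann and Klemm \cite{FGK} showed that the structure of an image allows strong compression. For equal voxel weights and the Euclidean norm, $\Oh(k/\epsilon^{2/3})$ voxels per axis preserve the constrained costs, up to an offset, within a factor $1\pm\epsilon$. This removes the dependence on the resolution. One still has to choose the sites, however, and the known methods which do so within a factor $1+\epsilon$ for arbitrary prescribed weights take time exponential in $k$. For general data, even approximation within any factor is NP-hard.

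The present paper asks whether the image structure overcomes this second obstacle as well. We prove that it does, provided that contrast and anisotropy are bounded. In every fixed dimension $d\ge2$, a $(1+\epsilon)$-approximation can then be found in time linear in the data and near-linear in $k$. The prescribed weights may differ by any factor, and they are met exactly. To our knowledge, no polynomial-time approximation scheme was known for this problem even for a uniform square image and the Euclidean norm.

Section~\ref{sec:main} introduces the problem and states the results, and Section~\ref{sec:basics} collects some preliminaries. Sections~\ref{sec:completion}, \ref{sec:local} and~\ref{sec:algorithm} develop the scheme. Section~\ref{sec:rest} derives consequences and hardness results, and Section~\ref{sec:final} closes with open questions.

\section{Motivation, notation, and main results}\label{sec:main}

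\subsubsection*{Grain mapping}

A grain map divides a specimen into crystals. In the model of \cite{ABGLP}, each grain has a volume, a site and a matrix describing its shape, and the voxels are assigned to the grains by a linear program. If only volumes and shapes are prescribed, as in the design of synthetic microstructures, the sites become variables too. This is the problem studied here.

\subsubsection*{Weight-constrained clustering}

Let $X\subset[0,1)^d$ consist of $n$ points with weights $\omega(x)>0$, and write $\omega(Y)$ for the weight of $X\cap Y$. Let $k\ge2$. For $i\in[k]=\{1,\dots,k\}$ we are given a weight $\kappa_i\ge0$ and a symmetric positive definite matrix $A_i$, where $\sum_i\kappa_i=\omega(X)$. We set $\kappa_{\max}=\max_i\kappa_i$.

A \emph{clustering} $C$ consists of functions $\mu_1,\dots,\mu_k:X\to[0,\infty)$ with
\[
\sum_{i=1}^k\mu_i(x)=\omega(x)\quad(x\in X),\qquad
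\sum_{x\in X}\mu_i(x)=\kappa_i\quad(i\in[k]).
\]
It is \emph{integer} if no point is split between clusters. For sites $S=(s_1,\dots,s_k)$ let
\[
\cost(C,S)=\sum_{i=1}^k\sum_{x\in X}\mu_i(x)\,\|x-s_i\|_{A_i}^2,
\qquad \|y\|_{A}^2=y^TAy.
\]
\emph{Weight-constrained anisotropic clustering} asks for the minimum $\OPT$ over all $C$ and $S$. For fixed $C$ the best sites are the centroids.

Let $\lambda^-$ and $\lambda^+$ be the smallest and the largest eigenvalue occurring among the $A_i$. We call $\lambda^+/\lambda^-$ the \emph{anisotropy}. In the \emph{isotropic} case all $A_i$ are the unit matrix. The Euclidean norm is denoted by $|\cdot|$.

\subsubsection*{Resolution and contrast}

For $\rho\in\N$, divide $[0,1)^d$ into $2^{d\rho}$ equal half-open cubes, the \emph{voxels}, and let $X(\rho)$ be the set of their centers. Let $\tau$ be the least integer with
\[
2^{d\tau}\ge 2^{d+1}k .
\]
We call the voxels of resolution $\tau$ \emph{cells}. The \emph{contrast} of an instance is the ratio of the largest to the smallest weight of a cell; it is infinite if a cell is empty.

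An image with at least $2^{d+1}k$ voxels whose weights differ by at most a factor $W$ has contrast at most $W$. In particular, the uniform images of \cite{FGK} have contrast $1$ once their resolution is at least $\tau$ on every axis. Bounded contrast is a much weaker requirement than this, since it does not restrict the data inside the cells.

\subsubsection*{Coresets and approximation algorithms}

Coresets for the anisotropic problem were constructed in \cite{FG}. For the isotropic problem, sizes near-linear in $k$ are now known \cite{PSSW}. Approximation schemes for constrained least-squares clustering whose running time is exponential in $k$ are given in \cite{DX,BJK,CL}.

If $k$ is part of the input and $d$ is fixed, the unconstrained isotropic problem has a near-linear time scheme \cite{CFS}. With one common capacity for all clusters, \cite{C} gives a quasi-polynomial scheme for $k$-means and a polynomial one for planar $k$-median. A recent algorithm for capacitated clustering in low dimension achieves a constant factor with $(1+\epsilon)k$ centers \cite{CMD}. The idea that evenly spread data makes location problems easier goes back at least to the probabilistic analysis in \cite{P}.

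\subsubsection*{Main results}

We count arithmetic operations, including comparisons and rounding. On rational input all numbers computed have polynomial size.

\begin{theorem}\label{th:main}
Let $d\ge2$, $W,\Lambda\ge1$ and $\epsilon\in(0,1/2]$. There is a deterministic algorithm which, for every instance of contrast at most $W$ and anisotropy at most $\Lambda$, computes a clustering $C$ and sites $S$ with
\[
\cost(C,S)\le(1+\epsilon)\OPT .
\]
It uses $\Oh(dn)+f\cdot k\log^4k$ operations, where $f$ depends only on $d,W,\Lambda,\epsilon$. If all points have the same weight and all $\kappa_i$ are multiples of it, then $C$ is integer.
\end{theorem}

The term $\Oh(dn)$ is only needed to lower the resolution at the start and to write down the result. For a uniform image, the sites are found in a number of operations independent of the resolution.

For $d\ge3$ we also obtain a guarantee which needs no assumption on the data.

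\begin{theorem}\label{th:additive}
Let $d\ge3$, $\Lambda\ge1$ and $\epsilon\in(0,1/2]$. There is a deterministic algorithm which, for every instance of anisotropy at most $\Lambda$, computes a clustering $C$ and sites $S$ with
\[
\cost(C,S)\le\OPT+\epsilon\,\lambda^-\,\omega(X)\Bigl(\frac{\kappa_{\max}}{\omega(X)}\Bigr)^{2/d}.
\]
The statements of Theorem~\ref{th:main} on running time and integrality hold, with $f$ depending only on $d,\Lambda,\epsilon$.
\end{theorem}

Call $X$ a \emph{$W$-specimen} if it is a subset of some $X(\rho)$, has equal weights, and satisfies $n\ge\max\{2k,\,2^{d\rho}/W\}$. A specimen may be porous or disconnected. The next result covers such data, and also capacitated $k$-means without any violation of the capacities.

\begin{corollary}\label{cor:main}
A $(1+\epsilon)$-approximation can be computed within the time bound of Theorem~\ref{th:main} in each of the following situations.
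\begin{enumerate}
\item[(a)] $X$ is a $W$-specimen, $d\ge3$, $\kappa_{\max}\le W\omega(X)/k$, and the anisotropy is at most $\Lambda$.
\item[(b)] The norms are isotropic, and the cluster weights are not prescribed but must lie in a common interval $[\kappa^-,\kappa^+]$ with $0\le\kappa^-\le\omega(X)/k\le\kappa^+\le W\omega(X)/k$. Further, either $d\ge2$ and the contrast is at most $W$, or $d\ge3$ and $X$ is a $W$-specimen.
\end{enumerate}
\end{corollary}

The last theorem shows the limits of such results. Its part (c) is folklore.

\begin{theorem}\label{th:hard}
In (a) and (b) let $d=2$, let $X=X(\rho)$ have equal weights, and let $n\ge8k$, so that the contrast is $1$.
\begin{enumerate}
\item[(a)] With rational $\kappa_i$, the isotropic problem is strongly NP-hard and has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.
\item[(b)] If the anisotropy is unrestricted, then for every fixed $\alpha\in(0,1)$ it is NP-hard to approximate $\OPT$ within the factor $(\lambda^+/\lambda^-)^\alpha$, even if all $\kappa_i$ are multiples of the voxel weight.
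\item[(c)] For arbitrary data, in any dimension, deciding whether $\OPT=0$ is strongly NP-hard, even in the isotropic case and with all $\kappa_i$ within a factor $2$.
\end{enumerate}
\end{theorem}

\section{Some basics for the analysis of the scheme}\label{sec:basics}

\subsubsection*{Structure of the proof}

The requirement that the clusters exhaust the data couples all of them. Section~\ref{sec:completion} shows that this coupling costs little: a packing of almost all clusters can be completed to a clustering of almost the same cost. It therefore suffices to solve a packing problem in which a cluster may be omitted for a penalty. Section~\ref{sec:local} provides a good packing in which every cluster stays close to its site. In Section~\ref{sec:algorithm}, clusters of comparable size are packed by an integer program of bounded dimension, and clusters of very different sizes are packed independently.

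Several ingredients are classical. We use shifted grids \cite{HM}, linear grouping \cite{FL}, and the removal of size classes to separate scales \cite{BCKS,MPSSW}. Greedy extraction of clusters from cubes is familiar from uniform quantization \cite{Ch}. Lemma~\ref{le:radius} is in the spirit of the $L^\infty$ estimate for optimal transport in \cite{BJR}. Besides linear programming, the proof of the scheme relies on one external result: integer programs with a fixed number of variables can be solved in polynomial time \cite{L}.

\subsubsection*{Normalization}

We prove Theorems~\ref{th:main} and~\ref{th:additive} together and refer to their settings as \emph{Case I} and \emph{Case II}. Let $m=2^\tau$ and $N=m^d$, so that $2^{d+1}k\le N<2^{2d+1}k$. We rescale lengths, weights and matrices such that
\[
X\subset[0,m)^d,\qquad \omega(X)=N,\qquad |y|^2\le\|y\|_{A_i}^2\le\Lambda|y|^2 .
\]
(To avoid computing eigenvalues, divide the matrices by $(A_1)_{11}/\Lambda$ and replace $\Lambda$ by $\Lambda^2$.) The cells are now unit cubes. A \emph{dyadic cube} is a half-open cube obtained from $[0,m)^d$ by repeated halving of all sides.

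Constants in $\Oh(\cdot)$ and $\lesssim$ depend only on $d$, $\Lambda$ and, in Case I, on $W$. In Case I,
\begin{equation}\label{eq:density}
\omega(Q)\ge a^d/W\qquad\text{and}\qquad\omega(B)\lesssim a^d
\end{equation}
for all dyadic cubes $Q$ of side $a\ge1$ and all balls $B$ of radius $a\ge1$.

The \emph{size} $\ell_i$ of cluster $i$ is the least of the numbers $1,2,4,\dots$ with $\ell_i^d\ge\kappa_i$. Thus $\ell_i\le m$, and
\begin{equation}\label{eq:size}
\kappa_i>(\ell_i/2)^d\qquad\text{if }\ell_i\ge2 .
\end{equation}
With $\bar\ell=\max_i\ell_i$ we set
\[
\Phi(I)=\sum_{i\in I}\kappa_i\ell_i^2,\qquad\Phi=\Phi([k]),\qquad
\Psi=\begin{cases}\Phi&\text{in Case I},\\ N\bar\ell^{\,2}&\text{in Case II}.\end{cases}
\]
Then $N\le\Phi\le\Psi$. We will find a clustering whose cost exceeds $\OPT$ by an arbitrarily small multiple of $\Psi$. In Case II this suffices because $\bar\ell\le2\kappa_{\max}^{1/d}$, so that $\Psi$ is at most $4\lambda^-\omega(X)(\kappa_{\max}/\omega(X))^{2/d}$ in the original units. In Case I it suffices by the following lemma.

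\begin{lemma}\label{le:lower}
In Case I we have $\Phi\lesssim\OPT$.
\end{lemma}

\begin{proof}
At most $2^dk\le N/2$ cells contain a point at distance less than $1/2$ from a site. Hence $\OPT\ge N/(8W)$, which accounts for all clusters of size $\Oh(1)$. By \eqref{eq:density} and \eqref{eq:size} there is a constant $c\in(0,1)$ such that a ball of radius $c\ell_i$ has weight at most $\kappa_i/2$ whenever $c\ell_i\ge1$. Such a cluster costs at least $c^2\kappa_i\ell_i^2/2$.
\end{proof}

Let $\delta\le4^{-d}$ be a power of $1/4$, to be chosen at the end, and put
\[
R=\delta^{-2},\qquad\eta=\delta^5,\qquad G=R^d,\qquad T=G^{1/\delta}.
\]
Constants in $\Oh_\delta(\cdot)$ may also depend on $\delta$.

\subsubsection*{Packings}

A \emph{packing} $\Pi$ specifies, for each $i$ in some subset of $[k]$, a site $s_i\in[0,m)^d$ and a function $\mu_i\ge0$ on $X$ of total weight $\kappa_i$, such that $\sum_i\mu_i\le\omega$. These clusters are \emph{placed}, and $U(\Pi)$ is the set of the others. The cost of $\Pi$ is the total cost of the placed clusters. The weight $\omega-\sum_i\mu_i$ is \emph{free}; its total equals that of the unplaced clusters. We call $\Pi$ \emph{$t$-local} if $\mu_i(x)>0$ implies $|x-s_i|\le t\ell_i$.

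A packing is stored as a list of \emph{entries}, each consisting of a cluster, a point and an amount. Minkowski's inequality gives the following estimate.

\begin{remark}\label{rem:move}
Suppose that disjoint portions $w_1,w_2,\dots$ of assigned weight are moved by distances $t_1,t_2,\dots$, each keeping its cluster and site. Then $\sqrt{\cost}$ changes by at most $(\Lambda\sum_jw_jt_j^2)^{1/2}$.
\end{remark}

\subsubsection*{Merging}

As in \cite{FGK}, \emph{merging at side $h$} replaces the data in each dyadic cube of side $h$, called a \emph{batch}, by the center of the cube. A packing of the data induces one of the merged data.

Conversely, we \emph{extend} a packing of the merged data by filling the points of each batch, one after the other, with the entries at its center. This takes linear time and adds at most one entry per point. In both directions, weight moves by at most $\sqrt d\,h$.

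\section{Proof of Theorems~\ref{th:main} and~\ref{th:additive}: Completing a packing}\label{sec:completion}

The free weight of a packing may be scattered over the whole cube. Nevertheless the missing clusters can be inserted cheaply.

\begin{lemma}\label{le:complete}
Let $\Pi$ be a packing, $U=U(\Pi)$ and $Z=\Phi+\cost(\Pi)$. In both cases one can construct a clustering $C$ and sites $S$ with
\[
\sqrt{\cost(C,S)}\le\sqrt{\cost(\Pi)}+\Oh\bigl(\Phi(U)^{1/8}Z^{3/8}\bigr).
\]
If there are $\Oh_\delta(k)$ points and $\Pi$ has $\Oh_\delta(k\log k)$ entries, this takes $\Oh_\delta(k\log^4k)$ operations.
\end{lemma}

\begin{proof}
Let $r$ be the least power of two with $r^2\ge4Z/N$; then $Nr^2\le16Z$. Cluster $i$ is \emph{large} if $\ell_i>r$, and \emph{small} otherwise.

\emph{Step 1: Large clusters.}
Call a placed small cluster $j$ \emph{cheap} if its cost is at most $\kappa_jr^2$. By \emph{loose weight} we mean the free weight, located at its points, together with the weight of the cheap clusters, located at their sites. The large clusters and the placed small clusters which are not cheap weigh at most $(\Phi+\cost(\Pi))/r^2\le N/4$ together. This step only places large clusters and removes cheap ones, so the loose weight will always be at least $3N/4$.

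Let $i$ be large and unplaced. By averaging, some dyadic cube $Q$ of side $\min\{2\ell_i,m\}$ contains loose weight at least
\[
\tfrac34\min\{(2\ell_i)^d,N\}\ge\kappa_i .
\]
Put $s_i$ at the center of $Q$. Give cluster $i$ free weight from $Q$ and then, one after the other, the weight held by cheap clusters with site in $Q$, until it has $\kappa_i$. These cheap clusters become unplaced, and what remains of the last one becomes free.

By \eqref{eq:size} the removed clusters weigh at most $\kappa_i+r^d\le2\kappa_i$. Their contribution to $\Phi$ is therefore at most $2\kappa_ir^2\le\kappa_i\ell_i^2$. For each removed cluster $j$,
\[
\sum_x\mu_j(x)|x-s_i|^2\le2\kappa_jr^2+2\kappa_j|s_j-s_i|^2\lesssim\kappa_j\ell_i^2 .
\]
Thus cluster $i$ costs $\Oh(\kappa_i\ell_i^2)$. When all large clusters are placed, the cost has grown by $\Oh(\Phi(U))$. As $\Phi(U)\le Z$, this is within the asserted bound. The new set $U'$ of unplaced clusters contains only small clusters and satisfies $\Phi(U')\le\Phi(U)$.

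\emph{Step 2: Small clusters.}
For each size $\ell\le r$ in turn, put the clusters of $U'$ of size $\ell$ into a queue. Then perform rounds $L=\ell,2\ell,\dots,m$ until the queue is empty. Round $L$ visits every dyadic cube $Q$ of side $L$ and takes clusters from the queue as long as their total weight does not exceed the free weight in $Q$. These clusters are \emph{served} in $Q$, as described below. Round $m$ empties the queue.

If the queue is not empty after a round, every cube of that round retains less than $\ell^d$ free weight. So, for $L>\ell$, the clusters served in one cube weigh less than $(2\ell)^d$. The total weight $M$ served in round $L$ thus satisfies
\begin{equation}\label{eq:served}
\ell^2M\le\min\Bigl\{\Phi(U),\ N\ell^2\Bigl(\frac{2\ell}{L}\Bigr)^d\Bigr\}
\lesssim\Phi(U)^{1/4}(N\ell^2)^{3/4}\Bigl(\frac\ell L\Bigr)^{3d/4},
\end{equation}
and this is also true for $L=\ell$. We claim that serving can be done so that the round increases $\sqrt{\cost}$ by
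\begin{equation}\label{eq:round}
\Oh\Bigl(\bigl(\ell^2M\,(L/\ell)^e\bigr)^{1/2}\Bigr),\qquad
e=\begin{cases}2&\text{if }d\ge3,\\1&\text{if }d=2.\end{cases}
\end{equation}

For $d\ge3$ we simply give the clusters free weight from $Q$ and put their sites at its center. This costs $\Oh(ML^2)$ in the round, which proves \eqref{eq:round}.

Now let $d=2$, so that we are in Case I. Let $b$ be the least power of two with $b^2\ge4W\ell^2$. If $L\le b$ we proceed as before, since then $L\lesssim\ell$. Otherwise let $\kappa_Q<4\ell^2$ be the weight to be served in $Q$, and mark this amount of free weight in $Q$. Divide $Q$ into dyadic squares of side $b$. By \eqref{eq:density} each has weight at least $\kappa_Q$. Join the squares by a rooted tree of depth at most $2L/b$ in which neighbors share an edge.

Process the squares other than the root, children before parents. When $B$ is processed, exchange the roles of the marked weight in $B$ and of an equal amount of unmarked weight in its parent. That is, the latter becomes free and marked, and the clusters which held part of it are compensated in $B$. The parent has enough unmarked weight, because only $\kappa_Q$ is marked altogether.

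Weight moved into $B$ is not moved again in this round, and it travels a distance of at most $3b$. The total weight moved in $Q$ is at most $2\kappa_QL/b$. By Remark~\ref{rem:move}, all exchanges of the round increase $\sqrt{\cost}$ by $\Oh(\sqrt{bLM})$. Afterwards the marked weight lies in the root square, where the clusters are placed at cost $\Oh(\kappa_Qb^2)$. Since $b\lesssim\ell$, we obtain \eqref{eq:round}.

In every dimension $3d/4-e\ge1/4$. By \eqref{eq:served} and \eqref{eq:round}, the total increase of $\sqrt{\cost}$ is at most a constant times
\[
\Phi(U)^{1/8}\sum_{\ell\le r}(N\ell^2)^{3/8}\sum_{L\ge\ell}\Bigl(\frac\ell L\Bigr)^{1/8}
\lesssim\Phi(U)^{1/8}(Nr^2)^{3/8}\lesssim\Phi(U)^{1/8}Z^{3/8},
\]
where $\ell$ and $L$ run through powers of two.

\emph{Running time.}
In Step 1 we store the loose weight of all dyadic cubes of side at least $1$, with one priority queue per side. Each of the $\Oh_\delta(k\log k)$ portions taken or released is found and recorded in $\Oh(\log^2k)$ operations. Step 2 has $\Oh(\log^2k)$ rounds. If points are filled one after the other, a round adds $\Oh_\delta(k)$ entries and takes time linear in $k$ and the numbers of points and entries. This gives the asserted bound.
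\end{proof}

Applied to the empty packing, the lemma yields
\begin{equation}\label{eq:upper}
\OPT\lesssim\Phi\le\Psi .
\end{equation}

\section{Proof of Theorems~\ref{th:main} and~\ref{th:additive}: Local packings}\label{sec:local}

Fix an optimal clustering with sites in $[0,m)^d$. Let $D_i$ be the largest distance from $s_i$ to a point with $\mu_i(x)>0$, and let $D_i=0$ if $\kappa_i=0$. The cost directly controls only the mean square distance within a cluster. In Case I, optimality also controls the maximum.

\begin{lemma}\label{le:radius}
In Case I we have $\sum_i\kappa_iD_i^2\lesssim\Phi$.
\end{lemma}

\begin{proof}
By linear programming duality there are $\gamma_1,\dots,\gamma_k\in\R$ such that the minimum in
\[
\phi(y)=\min_j\bigl(\|y-s_j\|_{A_j}^2+\gamma_j\bigr)
\]
is attained by $j$ whenever $\mu_j(y)>0$. For $z\in X$ let $g(z)=\min\{|z-s_j|:\mu_j(z)>0\}$. Then $\sum_z\omega(z)g(z)^2\le\OPT$. Using the index which attains $g(z)$, we get
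\begin{equation}\label{eq:step}
\phi(y)\le\phi(z)+2\Lambda g(z)|y-z|+\Lambda|y-z|^2\qquad(y\in\R^d).
\end{equation}

Let $H$ be the least power of two greater than $25d\Lambda$. Call a dyadic cube of side $a$ \emph{bad} if $g>a$ at all its data points. Let $a\ge1$ be a power of two and let $Ha\le D_i<2Ha$; note that $a\le m$. We show that some bad cube of side $a$ lies within distance $2Ha$ of $s_i$.

Choose $x$ with $\mu_i(x)>0$ and $|x-s_i|=D_i$. For $0\le t<H$ let $Q_t$ be the dyadic cube of side $a$ containing $s_i+(t/H)(x-s_i)$. Suppose that no $Q_t$ is bad. Pick $z_t\in X\cap Q_t$ with $g(z_t)\le a$, and set $z_H=x$. Then $|z_{t+1}-z_t|\le4\sqrt d\,a$ and $\phi(z_0)\le\gamma_i+d\Lambda a^2$. Applying \eqref{eq:step} $H$ times gives
\[
\gamma_i+H^2a^2\le\phi(x)\le\gamma_i+d\Lambda a^2+24d\Lambda Ha^2\le\gamma_i+25d\Lambda Ha^2,
\]
which contradicts the choice of $H$.

Hence every cluster with $Ha\le D_i<2Ha$ lies within distance $4Ha$ of a bad cube of side $a$. By \eqref{eq:density}, this neighborhood weighs at most a constant times as much as the cube. Therefore
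\[
\sum_{i:\,Ha\le D_i<2Ha}\kappa_iD_i^2\lesssim a^2\,\omega(\{z\in X:g(z)>a\}).
\]
The sum of the right-hand sides over $a=1,2,4,\dots$ is $\Oh(\sum_z\omega(z)g(z)^2)=\Oh(\OPT)$. The clusters with $D_i<H$ contribute at most $H^2N$. Now \eqref{eq:upper} completes the proof.
\end{proof}

\begin{lemma}\label{le:local}
In both cases there is an $R$-local packing $\Pi^*$ with $\cost(\Pi^*)\le\OPT$ and $\Phi(U(\Pi^*))\lesssim\delta\Psi$.
\end{lemma}

\begin{proof}
In Case I remove the clusters with $D_i>R\ell_i$. By Lemma~\ref{le:radius} they contribute $\Oh(\Phi/R^2)$ to $\Phi$.

In Case II we give up a few clusters to repair the others. Let $D=\bar\ell/\delta$, and let $L$ be the largest integral power of two with $2\sqrt{d\Lambda}\,L\le D$. The \emph{tail} of a cluster is its weight at distance more than $D$ from its site. Its \emph{core} is its weight at distance at most $L$. If $L>m$ there are no tails, and we go directly to the last paragraph.

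Otherwise, first remove the clusters whose core weighs less than $\kappa_i/2$. Together they weigh at most $2\OPT/L^2$. Group the others by the dyadic cube of side $L$ containing their site. In a group with total tail weight $t$, remove clusters until the removed cores weigh at least $t$ or the group is empty. This removes weight at most $2t+\bar\ell^{\,d}$.

Now replace the tails of the remaining clusters of the group by weight from the removed cores. This weight is within distance $2\sqrt d\,L$ of its new site. It costs at most $4d\Lambda L^2\le D^2$ per unit, so the cost does not increase. All tails together weighed at most $\OPT/D^2$, and there are $N/L^d$ cubes. By \eqref{eq:upper} the removed weight is therefore
\[
\Oh\bigl(\OPT/D^2+N(\bar\ell/D)^d\bigr)=\Oh(\delta^2N),
\]
and it contributes $\Oh(\delta^2\Psi)$ to $\Phi$.

Finally remove the clusters with $\ell_i<\delta\bar\ell$, which contribute at most $\delta^2\Psi$. The remaining clusters have no tails and satisfy $D\le R\ell_i$.
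\end{proof}

\section{Proof of Theorems~\ref{th:main} and~\ref{th:additive}: The algorithm}\label{sec:algorithm}

The algorithm first merges the data at side $\eta$. This leaves $\Oh_\delta(k)$ points and does not change the weights of the cells. By Remark~\ref{rem:move}, merging and the final extension each change $\sqrt{\cost}$ by $\Oh(\eta\sqrt N)$. In view of \eqref{eq:upper} they add only $\Oh(\eta\Psi)$ to the error. From now on $X$ and $\OPT$ refer to the merged instance.

\subsubsection*{Clusters of comparable size}

A \emph{band} is a nonempty set $J\subset[k]$ with $\kappa_i\ge\delta$ and $\ell_i\le T\ell_j$ for all $i,j\in J$. A \emph{$J$-packing} is a packing which places only clusters of $J$. Its \emph{value} is its cost plus a penalty,
\[
\val_J(\Pi)=\cost(\Pi)+\delta^{-1/2}\,\Phi\bigl(J\cap U(\Pi)\bigr).
\]

\begin{lemma}\label{le:band}
For a band $J$, one can compute in $\Oh_\delta(k\log k)$ operations a $3R$-local $J$-packing $\Pi_J$ with $\Oh_\delta(k)$ entries such that
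\[
\val_J(\Pi_J)\le\val_J(\Pi)+\Oh\bigl(\sqrt\delta\,\Phi(J)\bigr)
\]
for every $R$-local $J$-packing $\Pi$.
\end{lemma}

\begin{proof}
Let $\ell=\min_{i\in J}\ell_i$ and $\hat\kappa=\max_{i\in J}\kappa_i$. By \eqref{eq:size},
\begin{equation}\label{eq:band}
\delta\ell^d\le\kappa_i\le(T\ell)^d\qquad(i\in J).
\end{equation}
Call a change of value \emph{negligible} if it is $\Oh(\sqrt\delta\,\Phi(J))$. In particular, removing clusters which contribute $\Oh(\delta\Phi(J))$ to $\Phi$ increases the value negligibly. We simplify the instance in three steps, transforming $\Pi$ along the way, and then solve the simplified instance.

\emph{Step 1: Types.}
Partition $J$ into $\Oh_\delta(1)$ classes. Within a class the sizes are equal, the weights differ by at most a factor $1+\eta$, and corresponding matrix coefficients differ by at most $\eta$. Give all members of a class the matrix of one of them.

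Number the members of a class so that $\kappa_1\ge\dots\ge\kappa_p$, and let $q=\lfloor\delta p\rfloor$. If $q=0$, set $\bar\kappa_j=\kappa_j$. Otherwise form groups of $q$ consecutive members, the last possibly smaller, and let $\bar\kappa_j$ be the largest weight in the group of $j$. We use the weights $\bar\kappa_j$ from now on and keep the sizes. The clusters then fall into $\Oh_\delta(1)$ \emph{types} with identical data.

We have $\bar\kappa_{j+q}\le\kappa_j$. So each placed cluster $j\le p-q$ can hand its site and a suitable part of its weight to cluster $j+q$. The number of unplaced members grows by at most $\delta p$, and their penalties agree up to a factor $1+\eta$. The change of matrices costs $\Oh(\eta R^2\Phi(J))$. The total increase is negligible.

\emph{Step 2: Windows.}
Merge the data at side $h=\eta\ell$, and move each site to the center of its batch. The packing is now $2R$-local, and its cost has grown by $\Oh(\eta R\,\Phi(J))$.

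Let $w=RT\ell/\delta$. Consider the grid of cubes of side $w$, shifted by $th(1,\dots,1)$ for an integer $0\le t<w/h$. We call its cubes \emph{windows}. Each contains at most $P=(w/h)^d$ batches. The cube $s_i+[-2R\ell_i,2R\ell_i]^d$ meets the boundary of a window for at most a fraction $5d\delta$ of the shifts. Hence, for some shift, removing all clusters for which this happens has a negligible effect. Each remaining cluster lies in one window together with its site.

\emph{Step 3: Heavy batches.}
Let $\Theta=PT^2\hat\kappa/\delta$. Split every batch of weight at least $2\Theta$ into a remainder of weight in $[\Theta,2\Theta)$ and chunks of weight $\Theta$. The remainder stays in its window. Each chunk becomes a new window consisting of a single point.

To adapt the packing, fix the placed clusters and their sites in a window. The $2R$-local assignments form a polytope, and we pass to a vertex of least cost. Its support graph between clusters and batches is a forest, since otherwise weight could be shifted around a cycle in both directions. So fewer than $P$ clusters use more than one batch. They take at most $P\hat\kappa\le\Theta$ from any batch, which fits into the remainder.

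At a split batch, line up this weight first and then the clusters lying entirely in the batch. Fill the remainder and the chunks in this order, and remove every cluster which straddles two of them. Clusters in a chunk get its point as their site. At most one cluster is removed per weight $\Theta$ in use. The contribution of the removed clusters to $\Phi$ is therefore at most
\[
\hat\kappa\,(T\ell)^2\,\Theta^{-1}\sum_{i\in J}\bar\kappa_i\le2\delta\,\Phi(J).
\]

\emph{Step 4: The integer program.}
There are $\Oh_\delta(k)$ windows, each of weight at most $2P\Theta=\Oh_\delta(\ell^d)$. By \eqref{eq:band} a window can hold only $\Oh_\delta(1)$ clusters. A \emph{pattern} specifies how many clusters of each type a window holds, so there are $\Oh_\delta(1)$ patterns.

For every window and pattern, compute the least cost of a $2R$-local packing of the pattern with sites at batch centers of the window, or $\infty$ if there is none. This amounts to $\Oh_\delta(1)$ linear programs of size $\Oh_\delta(1)$, for which we take vertex solutions. All finite costs and all penalties of single clusters are $\Oh_\delta(\ell^{d+2})$. Round them up to multiples of $\delta^2\ell^{d+2}$. Empty windows still cost $0$, so by \eqref{eq:band} any value grows by at most $\delta^2\ell^{d+2}|J|\le\delta\Phi(J)$.

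The rounded costs of all patterns form the \emph{table} of a window. Only $\Oh_\delta(1)$ different tables are possible. For each table and each pattern of finite cost, introduce a nonnegative integer variable counting the windows with this table which receive this pattern. We require that every window receives one pattern and that no type is used more often than it occurs in $J$. The objective is the rounded value.

This program has $\Oh_\delta(1)$ variables and constraints and, after scaling, integer coefficients of absolute value $\Oh_\delta(k)$. By \cite{L} it can be solved in $\Oh_\delta(k)$ operations. We do this for every shift and keep the best solution. By Steps 1 to 3, its value exceeds $\val_J(\Pi)$ at most negligibly.

Finally, trim each placed cluster to weight $\kappa_i$, restore its matrix, and extend from the batches to $X$. The result is $3R$-local, and the value grows by $\Oh(\eta R^2\Phi(J))$.
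\end{proof}

\subsubsection*{Superposition of the bands}

We first set aside the clusters with $\kappa_i<\delta$. They contribute at most $\delta k\le\delta\Psi$ to $\Phi$.

In Case II we also set aside those with $\ell_i<\delta\bar\ell$, which contribute at most $\delta^2\Psi$. The rest is a single band.

In Case I we classify the clusters by the residue of $\lfloor\log_G\ell_i\rfloor$ modulo $1/\delta$. We set aside a residue class which contributes at most $\delta\Phi$. The other clusters fall into $\Oh(\log k)$ bands, one for each run of values of $\lfloor\log_G\ell_i\rfloor$ between two omitted values. Sizes in different bands differ by a factor greater than $G$.

Now compute $\Pi_J$ for each band by Lemma~\ref{le:band}, each time on the whole data set. Comparing with the restrictions of the packing $\Pi^*$ of Lemma~\ref{le:local}, we get
\begin{equation}\label{eq:total}
\sum_J\val_J(\Pi_J)\le\OPT+\Oh(\sqrt\delta\,\Psi)\lesssim\Psi .
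\end{equation}
In particular, the clusters of the bands which remain unplaced contribute $\Oh(\sqrt\delta\,\Psi)$ to $\Phi$. The packings $\Pi_J$ may overlap. The next lemma resolves this.

\begin{lemma}\label{le:super}
Remove every placed cluster which shares a point with a placed cluster from a band of larger sizes. The remaining clusters form a packing, and the removed ones contribute $\Oh(\delta\Phi)$ to $\Phi$.
\end{lemma}

\begin{proof}
At each point only clusters of a single band remain, so we obtain a packing. In Case II nothing is removed.

In Case I consider a placed cluster $i$ and a band $J$ of smaller sizes. The clusters of $\Pi_J$ which share a point with $i$ lie within distance $9R\ell_i$ of $s_i$. By \eqref{eq:density} and \eqref{eq:size} they weigh $\Oh(R^d\kappa_i)$ together. The largest sizes in the various bands $J$ are distinct powers of two below $\ell_i/G$. Summing over $J$, the clusters removed because of $i$ contribute $\Oh(R^dG^{-2}\kappa_i\ell_i^2)$. Since $R^dG^{-2}\le\delta$, the assertion follows.
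\end{proof}

\subsubsection*{Conclusion of the proof}

By \eqref{eq:total} and Lemma~\ref{le:super} we have computed a packing $\Pi$ with $\Oh_\delta(k\log k)$ entries and
\[
\cost(\Pi)\le\OPT+\Oh(\sqrt\delta\,\Psi),\qquad\Phi(U(\Pi))\lesssim\sqrt\delta\,\Psi .
\]
Lemma~\ref{le:complete}, with $Z\lesssim\Psi$, turns it into a clustering of cost at most
\[
\OPT+\Oh(\delta^{1/16}\Psi).
\]
We extend this clustering to the original data. Choosing $\delta$ as a sufficiently small multiple of $\epsilon^{16}$ gives the bound of Theorem~\ref{th:additive} and, by Lemma~\ref{le:lower}, that of Theorem~\ref{th:main}. The running time follows from Lemmas~\ref{le:complete} and~\ref{le:band}.

Finally, suppose that all points have weight $\nu$ and all $\kappa_i$ are multiples of $\nu$. Then so are all $\bar\kappa_i$ and $\Theta$. Amounts of weight arise only by addition and subtraction and as vertices of transportation polytopes. Hence all of them are multiples of $\nu$, and the clustering is integer. \qed

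\section{Proofs of Corollary~\ref{cor:main} and Theorem~\ref{th:hard}}\label{sec:rest}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(a) We use the original units. Let $j=\lfloor(n/2k)^{1/d}\rfloor\ge1$. An open axis-parallel cube of side $j2^{-\rho}$ contains at most $j^d\le n/(2k)$ points. So at least half of the points have distance at least $j2^{-\rho-1}\ge\frac14(2Wk)^{-1/d}$ from all sites, and
\[
\OPT\ge\tfrac1{32}\,\lambda^-\omega(X)\,(2Wk)^{-2/d}.
\]
Thus the additive error in Theorem~\ref{th:additive} is $\Oh(\epsilon\OPT)$, with a constant depending on $W$.

(b) We use the normalization of Section~\ref{sec:basics} and let constants depend on $W$. Call a weight vector \emph{admissible} if it lies in $[\kappa^-,\kappa^+]^k$ and has sum $N$. For such a vector all sizes are $\Oh(1)$. Its optimum is of order $N$, by \eqref{eq:upper} and by Lemma~\ref{le:lower} or the bound in (a). We list $\Oh_\delta(1)$ admissible vectors, one of which has an optimum within $\Oh(\delta^{1/8}N)$ of the overall optimum. Running Theorem~\ref{th:main} or part (a) on each then proves the claim.

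Let $\kappa$ be the weight vector of an optimal solution. Write $z_i=\kappa^+-\kappa_i$, ordered so that $z_1\ge\dots\ge z_k$. The mean $\bar z=\kappa^+-N/k$ is known, and we may assume $\bar z>0$. Any $z'\in[0,\kappa^+-\kappa^-]^k$ with sum at most $k\bar z$ yields an admissible vector $\kappa'$: raise its coordinates in a fixed greedy way, within these bounds, until the sum is $k\bar z$, and subtract them from $\kappa^+$.

If $k<1/\delta$, let $z'$ be $z$ rounded down to multiples of $\delta/k$. There are $\Oh_\delta(1)$ possibilities. Passing from $\kappa$ to $\kappa'$ reassigns weight at most $\delta$, at cost at most $dm^2\delta\le d\delta N$.

Otherwise let $q=\lceil\delta k\rceil$ and form groups of $q$ consecutive indices. Put $z'_i=0$ for $i\le2q$. For $i>2q$, let $z_i'$ be the largest value of $z$ in the group of $i$, rounded up to a multiple of $\delta\bar z$ and capped at $\kappa^+-\kappa^-$. Since $z_q\le\bar z/\delta$, there are again $\Oh_\delta(1)$ possibilities. Moreover,
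\[
\sum_iz_i'\le\sum_{i>2q}z_{i-q}+\delta k\bar z\le(k-q)\bar z+\delta k\bar z\le k\bar z .
\]
We have $\kappa_i'\le\kappa_i$ for $i>2q$. Trimming the optimal clusters with $i>2q$ therefore gives a packing for $\kappa'$ whose unplaced clusters contribute $\Oh(\delta N)$ to $\Phi$. Lemma~\ref{le:complete} completes it at additional cost $\Oh(\delta^{1/8}N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
We reduce from \textsc{3-Partition}. Given integers $a_1,\dots,a_{3q}\in(B/4,B/2)$ with sum $qB$, it asks for a partition into $q$ sets of sum $B$. It is NP-hard even if $B$ is polynomially bounded \cite{GJ}. We scale the grids to unit spacing. For integer weights there is an optimal clustering with integer values $\mu_i(x)$, because for fixed sites we have a transportation problem.

(a) We first show that the nine smallest squared distances from a point $s$ to $\Z^2$ sum to at least $12$, with equality only for $s\in\Z^2$. By symmetry let $s=(u,v)$ with $0\le v\le u\le1/2$, and put $F(x)=|x-s|^2-|s|^2$. On $\{-1,0,1\}^2$ the values of $F$ sum to $12$, and all but the two values $2+2u\pm2v$ are at most $2$. At all other lattice points $F\ge4-4u\ge2$. The sum in question is therefore at least
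\[
12+9(u^2+v^2)-\max\{0,\ 6u+2v-2,\ 12u-4\}.
\]
This exceeds $12$ unless $s=0$, since $9u^2+9v^2-6u-2v+2>0$ and $(3u-2)^2>0$. Consequently, if each pixel has weight $B$, a cluster of weight $9B$ costs at least $12B$, with equality only for a full $3\times3$ block.

Let $m$ be the least power of $4$ with $m\ge\max\{q,300\}$, so that $3$ divides $m-1$. Take the $m\times m$ image with pixel weight $B$. Prescribe $(m-1)^2/9$ clusters of weight $9B$, $2m-1-q$ clusters of weight $B$, and clusters of weights $a_1,\dots,a_{3q}$. Then $k\le m^2/9+4m\le m^2/8$, and $\OPT\ge V:=12B(m-1)^2/9$.

Equality holds if and only if the clusters of weight $9B$ can be full blocks while every other cluster lies in a single pixel. This is possible exactly if the partition exists. Otherwise take an optimal clustering with integer values. The cost of cluster $i$ about its centroid is a multiple of $1/\kappa_i$, and some cluster exceeds its lower bound of $12B$ or $0$. Hence $\OPT\ge V+1/(9B)$. As $V$ and $B$ are polynomially bounded, both assertions follow.

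(b) Let $m$ be the least power of two exceeding $2B$ and $40q$. Take the $m\times m$ image with unit weights, and let all $A_i=\operatorname{diag}(1,\Lambda)$. Prescribe $m-q$ clusters of weight $m$, $q$ clusters of weight $m-B$, and clusters of weights $a_1,\dots,a_{3q}$. Then $k=m+3q\le m^2/8$.

Since $m-B>m/2$, all clusters can be confined to single rows if and only if the partition exists. In that case $\OPT\le m^4$. Otherwise some cluster of an optimal integer clustering contains pixels from two rows, and $\OPT\ge\Lambda/2$. For $\Lambda=(4m^4)^{\lceil1/(1-\alpha)\rceil}$ we have $\Lambda^\alpha m^4<\Lambda/2$, which proves the claim.

(c) Take $q$ distinct points of weight $B$ and $\kappa_i=a_i$. Then $\OPT=0$ if and only if the partition exists.
\end{proof}

\section{Final remarks}\label{sec:final}

Our results concern complexity, not practical speed. The factor $f$ is an iterated exponential in $1/\epsilon$. Theorem~\ref{th:hard} excludes a polynomial dependence in the plane unless $\mathrm P=\mathrm{NP}$, but a single exponential may be possible. The procedure of Lemma~\ref{le:complete} involves no enumeration, and it can be applied to any packing produced by a heuristic.

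It is open whether Theorem~\ref{th:additive} holds for $d=2$. The planar argument moves weight across the image and needs the lower bound in \eqref{eq:density}. Further, the reduction for Theorem~\ref{th:hard}(a) uses clusters lighter than one pixel. We do not know whether the exact isotropic problem on $X(\rho)$ remains NP-hard if all weights are multiples of the voxel weight. Finally, it would be useful for grain mapping to bound only the eccentricity of each single matrix $A_i$ and to allow arbitrary scale factors between different grains.

\end{document}
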